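# A Sharp Privacy Threshold for Price-Supported Securities Lending

Claude

*Autonomous unpublished manuscript*

## Abstract

A lender holds $V$ shares and faces $n$ clients, each of whom can use at most $U$ shares. Diana, Kearns, Neel and Roth showed that a greedy rule allocates the shares optimally, and approximated it under joint differential privacy with an ascending auction. We ask how many shares must go unlent if the private allocation is always to be *price-supported*, that is, exactly optimal for the number of shares it lends.

When $V$ and $nU-V$ are both large enough, the answer changes abruptly at $\varepsilon=\ln(U+1)$. Fix $U$ and $\varepsilon$. Under pure privacy, with bids on a grid of $X\ge nU$ values and a constant probability of missing the target volume, the optimal number is $\Theta(\log X)$ below this threshold, $\Theta(\log\log X)$ at it, and $O(1)$ above it. Under $(\varepsilon,\delta)$-privacy, with real-valued bids and a target that is always met, the three rates are $\Theta(1/\delta)$, $\Theta(1/\sqrt\delta)$ and $\Theta(\log(1/\delta))$. The lower bounds hold whether or not the rule publishes a price. Four of the six rates are attained by dominant-strategy truthful rules.

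## 1 Introduction

This paper studies how a scarce good can be rationed privately without ever serving a weaker claim ahead of a stronger one.

Our setting is the securities lending model of Diana, Kearns, Neel and Roth [DKNR19]. A broker lends shares to short sellers at a flat fee, and earns the fee only on shares that are used. From the report of client $i$, the broker computes the probability that she will use an $s$-th share. We call this number her $s$-th *bid*. Filling the $V$ highest bids is optimal and truthful. It is not private, since the other clients can learn about her demand from their own allocations.

The remedy in [DKNR19] is a virtual ascending auction with price increment $\alpha$, which satisfies joint differential privacy (JDP). It departs from the greedy allocation in three ways. A fraction $\rho$ of the clients may be left unsatisfied at the final price. The rest are satisfied only up to a price error of $2\alpha$. Finally, $\tilde O(V/(\varepsilon\alpha\rho n))$ shares are held back.

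We determine what it costs to remove the first two errors. The allocation must then be supported by a single virtual price: no refused bid is higher than a filled one. The only remaining loss is the number of unlent shares, which we call the *slack*. Slack $W$ guarantees a $1-W/V$ fraction of the optimal expected usage.

Let $\varepsilon^*=\ln(U+1)$. For fixed $U$ and $\varepsilon>0$, and with $V$ and $nU-V$ large enough, the optimal slack is as follows.

| | $\varepsilon<\varepsilon^*$ | $\varepsilon=\varepsilon^*$ | $\varepsilon>\varepsilon^*$ |
|---|---|---|---|
| $\varepsilon$-JDP, $X\ge nU$ bid values, constant failure probability | $\Theta(\log X)$ | $\Theta(\log\log X)$ | $O(1)$ |
| $(\varepsilon,\delta)$-JDP, real bids, no failures | $\Theta(1/\delta)$ | $\Theta(1/\sqrt\delta)$ | $\Theta(\log(1/\delta))$ |

The table combines the following results.

- We first run the greedy rule with a random supply. This is dominant-strategy truthful, and gives the upper bounds in the last row and the last column (Theorem 1).
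- We then prove a lower bound for every price-supported $\varepsilon$-JDP rule on a grid, for $\varepsilon\le\varepsilon^*$. In large markets with fine grids and failure probability $\beta\le 1/2$, the slack is at least a constant times
$$\frac U\varepsilon\left[\Big(1-\frac{\varepsilon}{\varepsilon^*}\Big)\ln X+\ln\log_{U+1}X+\ln\frac1\beta\right]$$
(Theorem 2).
- We match this expression up to an absolute constant when $X\ge nU$. Near the threshold, the rule does so by keeping its price hidden (Theorem 3).
- Finally, we show that under $(\varepsilon,\delta)$-JDP with an infinite set of bid values, no price-supported rule for a large market has a better dependence on $\delta$ than random supply (Theorem 4).

The threshold has a short explanation. Together, the other clients can tell in which gap between their bids the price fell. By placing her $U$ bids inside that gap, one client turns it into $U+1$ gaps. Privacy lets their total probability grow by at most a factor $e^\varepsilon$. If $e^\varepsilon<U+1$, repeated splitting produces gaps that the rule can almost never choose.

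### 1.1 Related Work

Joint differential privacy is due to [KPRU14]. The auction of [DKNR19] builds on [HHRRW14], and Huang and Zhu [HZ18] give nearly tight supply bounds for jointly private packing. Those results concern additive welfare loss and allow bids to be served out of order. Their lower bounds do not depend on the precision of the bids.

The usual way to respect an order is to publish a differentially private cutoff, as in school choice [KMRW15] and aid allocation [JK26]. A published price that supports an allocation with slack $W$ solves the *interior point problem* on $O(1+W/U)$ records. Under pure privacy that problem needs $\Omega(\log X/\varepsilon)$ records, by packing (see [BKN10]). Under approximate privacy with small $\delta$, its complexity grows essentially as $\log^*X$, so it cannot be solved on an infinite domain [BNSV15, ALMM19, CLNSS23]. These bounds do not cover rules that hide the price. Joint privacy can indeed escape bounds of this kind, as Cohen et al. [CLNSS24] show for a version of threshold monitoring. To our knowledge, the threshold $\ln(U+1)$, the critical rates, and the lower bounds for hidden prices are new.

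Several of our tools are borrowed. Taking a prefix of noisy length is a known device, analyzed in depth in [CLNSS23]. There the prefix is passed to a private algorithm, whereas here clients learn whether they belong to it. Lemma 5 is one level of the interior point recursion of [BNS13], in the dyadic style of [KLMNS20]. Mixing in a small uniform component to make a mechanism purely private is folklore, and Algorithm 2 uses a data-dependent component in its place. The use of Ramsey's theorem in privacy lower bounds follows [ALMM19].

## 2 Model

### 2.1 Definitions

**Basic Model.** There are $n$ clients and $V$ shares, with $1\le V\le nU$. Client $i$ has bids $b_{i,1}\ge\dots\ge b_{i,U}$ in a set $\mathcal B\subseteq[0,1]$. In the lending problem, $b_{i,s}$ is the posterior probability that her demand $u_i$ is at least $s$. Every nonincreasing sequence arises from some posterior.

An allocation $S=(s_1,\dots,s_n)\in\{0,\dots,U\}^n$ *fills* the first $s_i$ bids of each client $i$. Its volume is $|S|=\sum_i s_i$. Its expected usage $v(S)$ is the sum of the filled bids [DKNR19].

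The *greedy order* lists all $nU$ bids from highest to lowest, breaking ties lexicographically by $(i,s)$. The allocation $G_k$ fills the first $k$ of them, and $OPT_V=v(G_V)$.

**Definition 1.** An allocation is *price-supported* if no unfilled bid exceeds a filled bid. A randomized rule is price-supported if every allocation it outputs is. The rule has *slack $W$ and failure probability $\beta$*, for an integer $W\ge0$, if on every profile
$$\Pr[\,V-W\le|S|\le V\,]\ge1-\beta .$$

A price-supported allocation maximizes $v$ among allocations of the same volume, and may break ties in any way. So when the rule does not fail, $S$ is feasible and $v(S)\ge(1-W/V)\,OPT_V$.

Client $i$ has utility $\min(u_i,s_i)$. Her truthful report consists of $u_i$ ones followed by zeros, so statements about truthfulness assume $0,1\in\mathcal B$. A rule is *dominant-strategy truthful* if this report maximizes her expected utility against all reports of the others.

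**Privacy.** As in [DKNR19], two profiles are *$i$-neighbors* if they agree except in the report of client $i$, which may change arbitrarily.

**Definition 2** ([KPRU14]). A rule is $(\varepsilon,\delta)$-JDP if for all $i$, all $i$-neighbors $b,b'$ and all sets $E$,
$$\Pr_b[S_{-i}\in E]\le e^\varepsilon\Pr_{b'}[S_{-i}\in E]+\delta .$$
We write $\varepsilon$-JDP when $\delta=0$.

## 3 Greedy Allocation with a Random Supply

Our first rule perturbs only the number of shares on offer.

> **Algorithm 1: Random Supply Rule**
>
> **Input:** the bids, and a distribution $p$ on $\{0,\dots,nU\}$ that does not depend on them.
>
> 1. Draw $K\sim p$ and keep it secret.
> 2. Tell each client her coordinate of $G_K$.

**Theorem 1.** *For every $\mathcal B$ and $p$, Algorithm 1 is price-supported and dominant-strategy truthful. For $\beta,\delta\in(0,1)$, each of the following guarantees is achieved by some $p$.*

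1. *If $\varepsilon>\varepsilon^*$: $\varepsilon$-JDP, slack $2\big\lceil \frac{U\ln(1/\beta)}{\varepsilon-\varepsilon^*}\big\rceil$, and failure probability $\beta$.*
2. *If $\varepsilon>\varepsilon^*$: $(\varepsilon,\delta)$-JDP, slack $2\big\lceil \frac{U\ln((1+e^\varepsilon)/\delta)}{\varepsilon-\varepsilon^*}\big\rceil$, and no failures.*
3. *If $\varepsilon\ge\varepsilon^*$: $(\varepsilon,\delta)$-JDP, slack at most $4U/\sqrt\delta$, and no failures.*
4. *If $\varepsilon\ge0$: $(\varepsilon,\delta)$-JDP, slack $\lceil U/\delta\rceil$, and no failures.*

Above the threshold, then, the lender needs no price increment and no condition on the number of clients. Truthfulness is also exact for every client.

## 4 Pure Privacy at and below the Threshold

In this section $|\mathcal B|=X$ is finite, $0<\varepsilon\le\varepsilon^*$ and $0<\beta\le1/2$. We write
$$\Lambda=\log_{U+1}X,\qquad \gamma=\varepsilon^*-\varepsilon,\qquad \Phi=\gamma\Lambda+\ln\Lambda+\ln(1/\beta),$$
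and assume $\Lambda\ge4$. Note that $\gamma\Lambda=(1-\varepsilon/\varepsilon^*)\ln X$.

### 4.1 A Lower Bound

**Theorem 2.** *Suppose a price-supported $\varepsilon$-JDP rule has slack $W$ and failure probability $\beta$, and that $\min(V,nU-V)\ge2W+(\Lambda+3)U$. Then*
$$W\ \ge\ \frac U\varepsilon\Big(\frac\Phi8-3\Big)-2U .$$
*In particular, $W\ge U\Phi/(16\varepsilon)$ whenever $\Phi\ge48+32\varepsilon$.*

The grid has room to split a gap about $\Lambda$ times, and each split multiplies its probability by at most $e^{-\gamma}$ on average. This accounts for the term $\gamma\Lambda$.

At the threshold, splitting need not lower the probability, but it can still change the rank of the gap at no cost. We therefore start from the least likely of about $\Lambda$ gaps and steer it to rank $V$. This accounts for $\ln\Lambda$. At the end, about $W/U$ clients move into the gap and force the rule to choose it.

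### 4.2 A Matching Allocation Rule

For $\varepsilon\le\varepsilon^*/2$, it is enough to publish a cutoff drawn from the exponential mechanism. Nearer the threshold we mix two components. The first is accurate but only approximately private. The second gives every gap a small weight that is concave in its length, which covers the additive privacy error of the first.

Assume $nU\le X$. List all $XnU$ triples (value, client, index) in greedy order. Pad the list to length $N=2^h$, the least power of two that is at least $X^2$. For a *cutoff* $t\in\{0,\dots,N\}$, let $R(t)$ be the number of submitted bids among the first $t$ entries. For $0\le k\le nU$, let $\ell_k\ge1$ be the number of cutoffs with $R(t)=k$.

> **Algorithm 2: Hidden Price Rule** (for $\varepsilon^*/2<\varepsilon\le\varepsilon^*$)
>
> 1. Set $\eta=\frac1{50\Lambda}$, $\theta=\frac{\gamma+2\eta}{\varepsilon^*}$, $c=\frac{\beta\eta}{30U}$ and
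> $$A=\Big\lceil 2U+\frac{16U}{\varepsilon}\Big(\theta\ln(N+1)+\ln\frac{5h}{\eta c}\Big)\Big\rceil .$$
> 2. If $6A\ge V$, lend nothing and stop. Otherwise set $V_0=V-3A$.
> 3. For $0\le k\le nU$, set $F(k)=c\big(\frac{\ell_k}{N+1}\big)^\theta e^{-\eta|k-V_0|/U}$. Let $f=\sum_kF(k)$.
> 4. Let $Q$ be the distribution of Lemma 5, which is supported within $3A$ of $V_0$.
> 5. Draw $K$ from $F+(1-f)Q$, and tell each client her coordinate of $G_K$.

**Theorem 3.** *If $nU\le X$, there is a price-supported $\varepsilon$-JDP rule with failure probability $\beta$ and slack $O(U+U\Phi/\varepsilon)$. The implied constant is absolute.*

We make no truthfulness claim for this rule. Theorems 1–3 give the first row of the table whenever $nU\le X$ and $\min(V,nU-V)\ge C\log X$, for a constant $C$ depending on $U,\varepsilon,\beta$.

**Remark 1** (Price increments). Suppose bids range over $[0,1]$, and we require only that an unfilled bid never exceed a filled one by more than $\alpha$. Put $X=\lceil1/\alpha\rceil$. Such a rule is price-supported on the grid of $X$ equally spaced points from $0$ to $1$, whose spacing exceeds $\alpha$. Conversely, rounding bids down to $\{0,\alpha,\dots,(X-1)\alpha\}$ and running a price-supported rule meets the requirement. So under the conditions above, a price error of $\alpha$ costs $\Theta(\log\frac1\alpha)$, $\Theta(\log\log\frac1\alpha)$ or $O(1)$ shares in the three regimes. The lower bounds need the price guarantee to hold for all clients on every run, which is more than the auction of [DKNR19] promises.

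## 5 Approximate Privacy with Real-Valued Bids

We now allow $\delta>0$ and remove the grid. The same threshold appears.

**Theorem 4.** *Let $\mathcal B$ be infinite. Suppose a price-supported $(\varepsilon,\delta)$-JDP rule has slack $W$ and no failures, where $W+U\le V\le(n-2)U$. Put*
$$\Delta=e^\varepsilon-(U+1),\qquad M=1+e^\varepsilon+e^{2\varepsilon},\qquad \tau=\lceil W/U\rceil+1 .$$

1. *If $\Delta<0$, then $(W+1)\,(M+1/|\Delta|)\,\delta\ge1$.*
2. *If $\Delta\ge0$, then $(W+1)\,\tau\,(1+M\Delta)^\tau M\delta\ge1$.*

*Hence, for fixed $U$ and $\varepsilon$ and as $\delta\to0$, the slack is $\Omega(1/\delta)$ below $\varepsilon^*$, $\Omega(1/\sqrt\delta)$ at $\varepsilon^*$, and $\Omega(\log(1/\delta))$ above $\varepsilon^*$.*

These bounds match parts 2–4 of Theorem 1. The proof first reduces to rules that see only the order of the bids. Three clients can then take turns splitting a gap forever, using only finitely many orderings. The least likely gap among these orderings controls all the others.

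**Remark 2** (Scope). Suppose a rule misses its volume or is not price-supported with total probability at most $\beta$. Replacing each such output by $G_V$ shows that Theorem 4 holds with $\delta+(1+e^\varepsilon)\beta$ in place of $\delta$.

For rules that only compare bids, as the greedy rule does, the proof needs just $(U+1)nU$ bid values. For general rules, some assumption on $\mathcal B$ is necessary, since on a fixed finite grid a published cutoff achieves slack $O(\log(1/\delta))$ at every $\varepsilon>0$. We have not determined the optimal joint dependence on $\delta$ and a finite $X$.

## A Preliminaries

The proofs use two published results.

**Exponential mechanism** [MT07]. Let $q$ be a loss on a finite set $T$, each of whose values changes by at most $U$ between neighboring profiles. Sample $t\in T$ with probability proportional to $e^{-\varepsilon'q(t)/(2U)}$. Then each probability changes by a factor of at most $e^{\varepsilon'}$ between neighbors, and
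$$\Pr[q(t)\ge\min q+a]\le|T|\,e^{-\varepsilon'a/(2U)} .$$

**Ramsey's theorem** [Ram30]. If the $r$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all of its $r$-element subsets of one color.

We also need to describe what the other clients see. Fix a client $i$ and a profile $b$. For $0\le\kappa\le(n-1)U$, let $I_\kappa$ be the set of $k\in\{0,\dots,nU\}$ such that exactly $\kappa$ of the first $k$ bids belong to clients other than $i$. We write $I'_\kappa$ for the same set under an $i$-neighbor $b'$.

**Lemma 1.** *The sets $I_\kappa$ partition $\{0,\dots,nU\}$ into nonempty intervals, with $I_\kappa\subseteq[\kappa,\kappa+U]$ and $\sum_\kappa(|I_\kappa|-1)=U$. For $k\in I_\kappa$, the allocation $(G_k)_{-i}$ is an injective function of $\kappa$ that does not depend on $b_i$.*

*Proof.* As $k$ grows, $\kappa$ rises from $0$ to $(n-1)U$ in steps of $0$ or $1$, and $0\le k-\kappa\le U$. There are $nU+1$ values of $k$ and $(n-1)U+1$ values of $\kappa$, which gives the sum. Finally, $(G_k)_{-i}$ fills the first $\kappa$ bids in the greedy order of $b_{-i}$. ∎

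So to prove that a rule outputting $G_K$ is private, it suffices to compare $\Pr_b[K\in I_\kappa]$ with $\Pr_{b'}[K\in I'_\kappa]$.

## B Proofs from Section 3

**Proof of Theorem 1.** Every $G_k$ is price-supported. For each $s\le u_i$, the truthful report puts bid $(i,s)$ at the earliest position in the greedy order that any report can achieve. It therefore maximizes $\min(u_i,s_i)$ for each fixed $K$, as in [DKNR19, Theorem 2]. Since $K$ is independent of the reports, the rule is truthful.

In each part, if the stated slack is at least $V$, take $K=0$. Otherwise proceed as follows.

*Part 1.* Let $\lambda=e^{-(\varepsilon-\varepsilon^*)/U}$, $a=\lceil U\ln(1/\beta)/(\varepsilon-\varepsilon^*)\rceil$ and $V_0=V-a$. Take $p(k)\propto\lambda^{|k-V_0|}$ on $\{0,\dots,nU\}$. On each side of $V_0$ this is a truncated geometric distribution, so $\Pr[|K-V_0|>a]\le\lambda^a\le\beta$.

On $[\kappa,\kappa+U]$ the values of $p$ differ by a factor of at most $\lambda^{-U}$. Since $|I_\kappa|\le U+1$ and $I'_\kappa$ is nonempty,
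$$p(I_\kappa)\le(U+1)\lambda^{-U}p(I'_\kappa)=e^\varepsilon p(I'_\kappa).$$

*Part 2.* Use Part 1 with $\beta=\delta/(1+e^\varepsilon)$, and replace $K$ by $V_0$ whenever $|K-V_0|>a$. The probability of any event changes by at most $\beta$, so the rule is $(\varepsilon,\delta)$-JDP.

*Part 3.* Let $a=\lceil2U/\sqrt\delta\rceil$ and $V_0=V-a+1$. Take $p(k)=(a-|k-V_0|)_+/a^2$. This distribution is supported on $[V-2a+2,V]$, and $2a-2\le4U/\sqrt\delta$.

Let $\mu_\kappa$ be the minimum of $p$ on $[\kappa,\kappa+U]$. Then $p(I'_\kappa)\ge\mu_\kappa$, and so
$$p(I_\kappa)-e^\varepsilon p(I'_\kappa)\le|I_\kappa|\,(\mu_\kappa+U/a^2)-(U+1)\mu_\kappa .$$
We sum the positive parts of the left side over three kinds of $\kappa$.

- If $|I_\kappa|\ge2$, the term is at most $|I_\kappa|U/a^2$. By Lemma 1, these sizes sum to at most $2U$.
- If $|I_\kappa|=1$ and $\mu_\kappa>0$, then $\mu_\kappa\ge1/a^2$ and the term is not positive.
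- If $|I_\kappa|=1$ and $\mu_\kappa=0$, the term is at most $U/a^2$. It is positive only if $[\kappa,\kappa+U]$ meets both the support of $p$ and its complement, which happens for at most $2U$ values of $\kappa$.

The total is at most $4U^2/a^2\le\delta$.

*Part 4.* Let $W=\lceil U/\delta\rceil$, and let $p$ be uniform on the integers in $[V-W,V]$. There are $W+1-U$ values of $\kappa$ with $[\kappa,\kappa+U]\subseteq[V-W,V]$. For each of them, both $p(I_\kappa)$ and $p(I'_\kappa)$ are at least $1/(W+1)$. So the two views have total variation distance at most $U/(W+1)\le\delta$. ∎

## C Proofs from Section 4.1

Fix a rule as in Theorem 2. Only the order of $\mathcal B$ matters here, so identify it with $\{0,\dots,X-1\}$. A client is *parked high* if all her bids equal $X-1$, and *parked low* if they all equal $0$.

A *gap* of a profile is a pair of submitted bid values $0<x<y<X-1$ with no bid strictly between them. Its *length* is $y-x$, and its *rank* is the number of bids that are at least $y$. Its *mass* is the probability that exactly those bids are filled. Different gaps of one profile correspond to disjoint events.

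Given a gap and a set $T$ of parked clients, let $E_T$ be the event that, among clients outside $T$, all bids at least $y$ are filled and all bids at most $x$ are unfilled. On this profile,
$$\Pr[E_T]=\text{the mass of the gap}.\tag{1}$$
Indeed, bids equal to $x$ or $y$ belong to clients outside $T$. A filled bid at $y$ forces every bid at $X-1$ to be filled. An unfilled bid at $x$ forces every bid at $0$ to be unfilled.

**Lemma 2** (Splitting). *Consider a gap of rank $k$, mass $m$ and length $(U+1)\ell$, with $\ell$ an integer. By changing the report of one parked client, we can divide it into $U+1$ gaps of length $\ell$ whose masses sum to at most $e^\varepsilon m$. Their ranks are $k,\dots,k+U$ if she was parked low, and $k-U,\dots,k$ if she was parked high.*

*Proof.* Give the parked client $i$ the bids $x+U\ell,\dots,x+\ell$. The lengths and ranks are as stated. The events of the new gaps are disjoint, and each implies $E_{\{i\}}$. This event depends only on $S_{-i}$, so by JDP and (1) its new probability is at most $e^\varepsilon m$. ∎

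**Lemma 3** (Crowding). *Suppose at least $W/U+2$ clients are parked at each end. Then every gap of length at least $2$ and rank $k\in[V-W-U,\,V+U]$ has mass at least $\frac12e^{-\varepsilon(W/U+2)}$.*

*Proof.* Let $T$ consist of $\lceil(k-V+W)_+/U\rceil$ clients parked high and $\lceil(V-k)_+/U\rceil$ clients parked low. For $k$ in the stated range, $|T|\le W/U+2$.

Move all bids of $T$ to $x+1$. Now at most $V-W$ bids are at least $y$, and at least $V$ bids exceed $x$. Every price-supported allocation with volume in $[V-W,V]$ therefore satisfies $E_T$. So $E_T$ has probability at least $1-\beta\ge1/2$ on the new profile.

The event depends only on the allocations of clients outside $T$. We may thus restore the reports of $T$ one at a time, applying JDP at each step. Equation (1) completes the proof. ∎

**Lemma 4** (A light gap). *Let $D=\lfloor\Lambda/4\rfloor$. Some profile has at least $W/U+2$ clients parked at each end, and has a gap of length $2$, rank in $[V-U,V+U]$ and mass at most $(2/D)e^{-2\gamma D}$.*

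*Proof.* Let $L=2(U+1)^{2D}$ and $g=\lfloor V/U\rfloor$. Take $D+1$ clients, indexed $j=0,\dots,D$, and put all bids of the $j$-th at $1+jL$. These values lie strictly between $0$ and $X-1$, because $(U+1)^{2D}\ge2D+2$ gives $DL+3\le(U+1)^{4D}\le X$.

Park $g-D$ clients high and the other $n-g-1$ low. By the assumption on $V$ and $nU-V$, both numbers are at least $2D+W/U+2$.

This profile has $D$ gaps of length $L$, with ranks $U(g-D+1),\dots,Ug$. These ranks all lie in $(V-DU,V]$. Start from a gap of mass at most $1/D$, and repeat the following step $2D$ times. Split the current gap by Lemma 2, using a client parked low if its rank is less than $V$ and one parked high otherwise. Then pass to one of the $U+1$ new gaps, chosen uniformly at random.

Each step multiplies the expected mass by at most $e^\varepsilon/(U+1)=e^{-\gamma}$. So the final gap has length $2$ and expected mass at most $e^{-2\gamma D}/D$.

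Once the rank lies in $[V-U,V+U]$, it stays there. Until then it rises by independent increments that are uniform on $\{0,\dots,U\}$, and it cannot jump over this interval. A sum of $2D$ such increments is symmetric about $DU$, so it is at least $DU$ with probability at least $1/2$. Hence the final rank lies in the interval with probability at least $1/2$. Some outcome in this event has mass at most twice the expectation. ∎

**Proof of Theorem 2.** Write $Y=\varepsilon(W/U+2)$. Lemmas 3 and 4, together with $D\ge\Lambda/8$, give
$$Y\ge2\gamma D+\ln(D/4)\ge\gamma\Lambda/4+\ln(\Lambda/32).$$

Next, let $k$ be the largest multiple of $U$ strictly below $V-W$. Put all bids of one client at $1$ and all bids of another at $3$. Park $k/U-1$ clients high and the rest low. At least $W/U+2$ clients are then parked at each end. The gap $(1,3)$ has rank $k<V-W$, so its mass is at most $\beta$. Lemma 3 gives $Y\ge\ln(1/(2\beta))$.

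Adding the two bounds gives $2Y\ge\Phi/4-\ln64$. Hence $Y\ge\Phi/8-3$, which rearranges to the claim. ∎

## D Proofs from Section 4.2

The function $R$ rises from $0$ to $nU$ in steps of at most one. Each value $R(t)$ changes by at most $U$ between neighbors. For a fixed client $i$, put
$$C_\kappa=\{t:R(t)\in I_\kappa\}.$$
This is the set of cutoffs that admit exactly $\kappa$ bids of the other clients. In particular, it does not depend on $b_i$.

**Lemma 5.** *Fix integers $A\ge U$ and $0\le V_0\le nU$, and let $\xi=h\,e^{-\varepsilon(A-U)/(8U)}$. There are distributions $Q_b$ on $\{0,\dots,nU\}\cap[V_0-3A,V_0+3A]$ such that, for all $i$-neighbors $b,b'$ and all $\kappa$,*
$$Q_b(I_\kappa)\le e^{\varepsilon/2}\big(Q_{b'}(I'_\kappa)+5\xi\big).$$

*Proof.* If $V_0<A$, put all mass on $0$. Otherwise, if $nU-V_0<A$, put all mass on $nU$. In both cases the allocation is constant and the claim holds.

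In the remaining case, for $0\le j\le h$, let $d_j$ be the minimum of $|R(t)-V_0|$ over cutoffs divisible by $2^j$. Then $0=d_0\le\dots\le d_h$ and $d_h\ge A$. We sample in three steps.

1. Choose $j\in\{0,\dots,h-1\}$ by the exponential mechanism with parameter $\varepsilon/4$ and loss $q(j)=\max(d_j-A,\ A-d_{j+1})$.
2. Let $t_0$ be the largest cutoff divisible by $2^{j+1}$ with $R(t_0)<V_0$. It exists and is less than $N$. Choose $t\in\{t_0,\,t_0+2^j,\,t_0+2^{j+1}\}$ by the exponential mechanism with parameter $\varepsilon/4$ and loss $|R(t)-V_0|$.
3. Return $R(t)$ if $|R(t)-V_0|\le3A$, and return $V_0$ otherwise.

Both losses change by at most $U$ between neighbors. Some $j$ satisfies $d_j\le A\le d_{j+1}$, so $\min q\le0$. Call $j$ *good* for $b$ if $q(j)<A-U$. Step 1 selects a good $j$ with probability at least $1-\xi$.

A good $j$ has $d_j<2A$. Since $R$ is monotone, one of the three candidates in Step 2 attains $d_j$. Given such a $j$, the error exceeds $3A$ with probability at most $3e^{-\varepsilon A/(8U)}\le\xi$. Thus, on every profile, Step 3 returns $R(t)$ except with probability at most $2\xi$.

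A good $j$ also has $d_{j+1}>U$. For every cutoff divisible by $2^{j+1}$, the value of $R$ is then on the same side of $V_0$ under $b$ and $b'$. So $t_0$ is the same for both profiles. Summing over the $j$ that are good for $b$ gives
$$\Pr_b[t\in C_\kappa]\le e^{\varepsilon/2}\Pr_{b'}[t\in C_\kappa]+\xi .$$
Accounting for Step 3 on both profiles, we obtain $Q_b(I_\kappa)\le e^{\varepsilon/2}(Q_{b'}(I'_\kappa)+2\xi)+3\xi$. ∎

**Proof of Theorem 3.** Since $N+1\le2X^2\le X^3$, we have $\ln(N+1)\le3\varepsilon^*\Lambda$.

**Case 1: $\varepsilon\le\varepsilon^*/2$.** Let $a=\lceil(2U/\varepsilon)\ln((N+1)/\beta)\rceil$. If $2a\ge V$, lend nothing. Otherwise choose a cutoff $t$ by the exponential mechanism with parameter $\varepsilon$ and loss $|R(t)-(V-a)|$, and output $G_{R(t)}$.

This is $\varepsilon$-JDP because $C_\kappa$ does not depend on $b_i$. The minimum loss is zero, so the rule has slack $2a$ and failure probability $\beta$. Here $\varepsilon^*\le2\gamma$, and so $a=O(1+U\Phi/\varepsilon)$.

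**Case 2: $\varepsilon>\varepsilon^*/2$.** We use Algorithm 2. In this case $\varepsilon>1/3$, so $\eta\le1/200\le\varepsilon/64$ and $0<\theta\le1$.

*Accuracy.* We have $\sum_ke^{-\eta|k-V_0|/U}\le1+2U/\eta\le3U/\eta$. Hence $f\le\beta/10\le1/20$, and Step 5 samples from a probability distribution. Since $Q$ is supported on $[V-6A,V]$, the rule has slack $6A$ and failure probability at most $\beta$.

To bound $A$, note that $\theta\ln(N+1)\le3\gamma\Lambda+1$. Also $h\le3\Lambda U$, so
$$\ln\frac{5h}{\eta c}=O\big(\ln\Lambda+\ln U+\ln(1/\beta)\big).$$
Since $\ln U<2\varepsilon$, it follows that $A=O(U+U\Phi/\varepsilon)$.

*Privacy.* We may assume $6A<V$. Fix $i$-neighbors $b,b'$ and a value $\kappa$, and define
$$\phi=c\Big(\frac{|C_\kappa|}{N+1}\Big)^\theta\min_{\kappa\le k\le\kappa+U}e^{-\eta|k-V_0|/U}.$$
This quantity is the same for both profiles. There are at most $U+1$ numbers $\ell_k$ with $k\in I_\kappa$, and they sum to $|C_\kappa|$. As $x\mapsto x^\theta$ is subadditive and concave,
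$$|C_\kappa|^\theta\le\sum_{k\in I_\kappa}\ell_k^\theta\le(U+1)^{1-\theta}|C_\kappa|^\theta=e^{\varepsilon-2\eta}|C_\kappa|^\theta .$$
The same holds under $b'$. The exponential factor in $F$ varies by at most $e^\eta$ on $[\kappa,\kappa+U]$. Therefore
$$F_b(I_\kappa)\le e^{\varepsilon-\eta}\phi\qquad\text{and}\qquad F_{b'}(I'_\kappa)\ge\phi.\tag{2}$$

If $Q_b(I_\kappa)=0$, then (2) already gives $\Pr_b[K\in I_\kappa]\le e^\varepsilon\Pr_{b'}[K\in I'_\kappa]$.

Otherwise, every point of $[\kappa,\kappa+U]$ is within $3A+U\le4A$ of $V_0$. Using $\eta\le\varepsilon/64$ and then the definition of $A$,
$$\eta\phi\ \ge\ \eta c\,(N+1)^{-\theta}e^{-\varepsilon A/(16U)}\ \ge\ 5h\,e^{\varepsilon/8}e^{-\varepsilon A/(8U)}=5\xi .$$
We also have $e^{\varepsilon-\eta}+\eta e^{\varepsilon/2}\le e^{\varepsilon-\eta}(1+\eta)\le e^\varepsilon$ and $1-f_{b'}\ge19/20\ge e^{-\varepsilon/2}$. By (2) and Lemma 5,
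$$\begin{aligned}
\Pr_b[K\in I_\kappa]&\le e^{\varepsilon-\eta}\phi+e^{\varepsilon/2}\eta\phi+e^{\varepsilon/2}Q_{b'}(I'_\kappa)\\
&\le e^\varepsilon\big(F_{b'}(I'_\kappa)+(1-f_{b'})\,Q_{b'}(I'_\kappa)\big)\\
&=e^\varepsilon\Pr_{b'}[K\in I'_\kappa].
\end{aligned}$$
By Lemma 1, the rule is $\varepsilon$-JDP. ∎

## E Proofs from Section 5

A *word* is a sequence of length $nU$ in which each client appears $U$ times. It records who owns each of $nU$ distinct bids, from highest to lowest. For a fixed client $i$, the sets $I_\kappa$ depend only on the word $\omega$, and we write $I_\kappa(\omega)$.

**Lemma 6.** *Under the assumptions of Theorem 4, there are distributions $p_\omega$ on $\{V-W,\dots,V\}$, one for each word, with two properties.*

1. *If $\omega$ and $\omega'$ agree after deleting the letters of client $i$, then for every $\kappa$,*
$$p_{\omega'}(I_\kappa(\omega'))\le e^\varepsilon p_\omega(I_\kappa(\omega))+\delta .$$
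2. *Renaming the clients in $\omega$ does not change $p_\omega$.*

*Proof.* A set $Z\subset\mathcal B$ of $nU$ values and a word $\omega$ determine a profile without ties. On it, the rule must output $G_K$ for some random $K$. Let $p_{Z,\omega}$ be the distribution of $K$.

Fix $\zeta>0$. Color $Z$ by the list of all numbers $\lfloor p_{Z,\omega}(k)/\zeta\rfloor$, indexed by $(\omega,k)$. By Ramsey's theorem, there is a set $H$ of $(U+1)nU$ values all of whose $nU$-element subsets have one color. Fix one such subset $Z_0$.

Two words as in property 1 can be realized by $i$-neighbors with bids in $H$. To do so, place the bids of the other clients at every $(U+1)$-th element of $H$. This leaves at least $U$ free values between consecutive bids and at each end, so client $i$ can realize either word.

By JDP and Lemma 1, the family $(p_{Z_0,\omega})_\omega$ satisfies property 1 with $\delta+(1+e^\varepsilon)(U+1)\zeta$ in place of $\delta$. Let $\zeta\to0$ and take a limit point in the compact set of such families. The limit satisfies property 1 exactly.

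Finally, average over all renamings of the clients. Property 1 is a system of linear inequalities that renaming only permutes, so the average still satisfies it. ∎

**Proof of Theorem 4.** A *block* is a run of all $U$ letters of one client. By Lemma 6, all words made of $n$ blocks have the same distribution, which we call $\pi$. We bound each $\pi(k)$ from above.

*States and moves.* For $0\le u\le n-3$, a *$u$-state* is a pair $(\omega,k)$ of the following form. The word begins with $u$ blocks and ends with $n-3-u$ blocks. The $3U$ letters between them belong to three *active* clients, in any order. The *cut* lies just after position $k$, where $Uu\le k\le U(u+3)$. The *mass* of the state is $p_\omega(k)$. Let $m_u$ be the least mass of a $u$-state.

At most two letters are adjacent to the cut, so some active client $i$ owns neither. A *move* deletes her letters and reinserts them as a block at the cut. The $U+1$ cuts inside and at the ends of this block give $U+1$ new $u$-states, the *children*.

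Let $\kappa$ count the letters of other clients before the cut. Since $i$ was not adjacent to the cut, $I_\kappa(\omega)=\{k\}$. In the new word, $I_\kappa$ is exactly the set of the children's cuts. So by Lemma 6, the children of a state of mass $m$ have total mass at most $e^\varepsilon m+\delta$.

Put $z_u=\Delta m_u+\delta$. Every child has mass at least $m_u$. Hence, if a state has mass at most $m_u+x$, each of its children has mass at most
$$e^\varepsilon(m_u+x)+\delta-Um_u=m_u+e^\varepsilon x+z_u.\tag{3}$$
Applying this to a state of least mass shows that $z_u\ge0$.

*Three moves reach a word of blocks.* Start from a $u$-state of mass $m_u$.

1. Move an active client $i_1$ who is not adjacent to the cut, and take the cut just after her block.
2. Move an active client $i_2$ who is not adjacent to the new cut, and take the cut just before her block. Necessarily $i_2\ne i_1$.
3. The cut now separates the blocks of $i_1$ and $i_2$. Move the third active client into it.

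The word now consists of blocks, and the children of the last move are the cuts $U(u+1),\dots,U(u+2)$. Three applications of (3) give
$$\pi(k)\le m_u+Mz_u\qquad\text{for }U(u+1)\le k\le U(u+2).\tag{4}$$
Every $k\in[V-W,V]$ is covered by (4) with $u=\lfloor k/U\rfloor-1$. This index lies in $[0,n-3]$ because $U\le V-W$ and $V\le(n-2)U$.

*Below the threshold.* If $\Delta<0$, then $z_u\le\delta$, and $z_u\ge0$ gives $m_u\le\delta/|\Delta|$. By (4), each of the $W+1$ possible volumes has probability at most $(M+1/|\Delta|)\delta$ under $\pi$. These probabilities sum to one, which proves part 1.

*At and above the threshold.* Let $\Delta\ge0$. For $u\le n-4$, a word of blocks with its cut at $U(u+1)$ is a $(u+1)$-state. So (4) gives
$$m_{u+1}\le m_u+Mz_u=(1+M\Delta)\,m_u+M\delta .$$

Let $u_0=\lfloor(V-W)/U\rfloor-1$. Since $Uu_0<V-W$, we have $m_{u_0}\le\pi(Uu_0)=0$. By induction on $j\ge1$, for $u=u_0+j-1\le n-3$,
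$$m_u+Mz_u\le M\delta\sum_{l=0}^{j-1}(1+M\Delta)^l .$$
The indices $u$ used to cover $[V-W,V]$ have $j\le\tau$. Hence (4) gives $\pi(k)\le\tau(1+M\Delta)^\tau M\delta$ for all $k$ in this range. Summing over $k$ proves part 2. ∎
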